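# The Price of Risk Aversion in Statistical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Value at Risk (CVaR) at level $\alpha$ averages a loss over the worst $\alpha$-fraction of outcomes. Guarantees for learning under CVaR are usually derived for one family of problems at a time. We show that, for every bounded loss, learning under CVaR from $n$ examples is no harder than learning under the expectation from $\alpha n$ examples, up to logarithmic factors and an additive $\widetilde O(1/\sqrt{\alpha n})$. No uniform convergence, stability or online learnability is assumed. The result is a PAC-Bayesian oracle inequality in which the KL divergence enters only through its logarithm. We extend it to all law-invariant coherent risk measures and determine, up to logarithmic factors, the worst-case price of each one in sample size.

## 1 Introduction

A learning problem is given by a loss $\ell\colon\mathcal H\times\mathcal X\to[0,1]$. Its difficulty is summarized by its minimax learning curve $\varepsilon(m)$, the smallest excess expected loss that a learner can guarantee from $m$ i.i.d. examples. When rare large losses matter, the expectation is often replaced by a coherent risk measure (Artzner et al., 1999), most commonly CVaR. One would like to know how much more data this requires.

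Mhammedi, Guedj and Williamson (2020) showed how to reduce the *estimation* of CVaR to that of an expectation. CVaR is a maximum of expectations over reweightings with density at most $1/\alpha$, and their analysis freezes the maximizing reweighting. They asked how far this approach extends to other coherent risk measures. Their work suggests a broader question: does *learning* under a coherent risk measure reduce to learning under the expectation?

For a fixed reweighting, rejection sampling turns $n$ examples into about $\alpha n$ reweighted ones, so the natural target is $\varepsilon(\alpha n)$. The obstacle is that the worst reweighting depends on the learner's output, and hence on the sample. A learner's guarantee says nothing about data that were reweighted in response to its own output. Uniform convergence would allow such reuse, but many learnable problems do not have it (Shalev-Shwartz et al., 2010). In this paper, we show that the target is nevertheless attainable up to logarithmic factors.

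**Related Works.** Existing generalization bounds for risk measures use the KL divergence to a prior (Mhammedi et al., 2020; Atbir et al., 2025) or the capacity of the loss class (Lee et al., 2020; Duchi and Namkoong, 2021; Mulumudi et al., 2026; Aigner-Horev et al., 2026). These quantities can be far larger than the sample complexity. In stochastic convex optimization, for example, $\varepsilon(m)$ is dimension-free, while empirical risk minimization can need a sample linear in the dimension (Carmon et al., 2024; Burla and Livni, 2026). For that family, dimension-free CVaR rates follow from stochastic gradient methods (Soma and Yoshida, 2020; Levy et al., 2020).

The general reductions that we know of are forms of boosting (Freund and Schapire, 1996; Chen et al., 2017; Zhai et al., 2021). To reach accuracy $\gamma$, they call a risk-neutral learner about $\ln(1/\alpha)/\gamma^2$ times. With fresh data for each call, a learning curve $\sqrt{d/n}$ becomes roughly $(d/(\alpha n))^{1/4}$. In multi-distribution learning, Peng (2024) and Zhang et al. (2024) removed a similar overhead for VC classes by using uniform convergence.

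**Contributions.** Our main result bounds the minimax excess CVaR of an arbitrary problem by
$$\Lambda^2\,\varepsilon\!\left(\left\lfloor\frac{\alpha n}{16\Lambda}\right\rfloor\right)+\widetilde O\!\left(\frac1{\sqrt{\alpha n}}\right),\qquad \Lambda=O(\ln((K+2)n)).$$
Here $K$ may be $\ln|\mathcal H|$, or $\ln|\mathcal X|$, or a bound on the KL divergence of the competitors from a prior. In particular, $\sqrt{d/n}$ becomes $\widetilde O(\sqrt{d/(\alpha n)})$. A lower bound of order $\varepsilon(2\alpha n)$ holds for every problem that has an example of zero loss.

We then treat every law-invariant coherent risk measure. If an event of probability $u$ has risk $\gamma$, then at accuracy of order $\gamma$ the factor $1/\alpha$ is replaced by $\gamma/u$. This factor is necessary.

**Outline.** Section 2 fixes notation. Section 3 states the bound for CVaR, and Section 4 gives the steps of its proof. Section 5 covers other risk measures, and Section 6 lists open questions. Complete proofs are in the appendices.

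## 2 Preliminaries

The set $\mathcal X$ is finite but arbitrarily large; infinite domains are discussed in Section 3. For a measure $\nu$ and functions $f,q$ on $\mathcal X$, we write $\nu(f)=\sum_x\nu(x)f(x)$. The measure with density $q$ with respect to $\nu$ is $q\cdot\nu$, and the image of $\nu$ under $f$ is $f_\#\nu$.

We write $\mathrm{TV}$ for total variation and $I$ for mutual information. For laws on $\mathbb R$, $\mathcal W$ is the 1-Wasserstein distance, which equals the $L^1$ distance between distribution functions. A *random measure* is a random probability measure on $\mathcal X$ that takes finitely many values. All auxiliary random variables denoted by $\Theta$ take finitely many values. The notation $\widetilde O$ hides powers of $\Lambda$.

**Coherent Risk Measures (CRM).** A CRM $\mathrm R$ is a monotone, subadditive, positively homogeneous and translation equivariant functional on the bounded random variables of an atomless standard probability space. All CRMs in this paper are law-invariant. We write $\mathrm R_P[f]$ for $\mathrm R[f(X)]$ with $X\sim P$. The main example is
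$$\mathrm C_\alpha[Z]=\inf_{t\in\mathbb R}\{t+\mathbb E[Z-t]_+/\alpha\}.$$

A *distortion* is a continuous, concave, nondecreasing $g\colon[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines the spectral CRM $\mathrm R_g[Z]=\int_0^\infty g(\Pr[Z>t])\,dt$, for $Z\ge0$. Equivalently, $\mathrm R_g=\int\mathrm C_\beta\,\kappa(d\beta)$ for a probability measure $\kappa$ on $(0,1]$ with $\int\kappa(d\beta)/\beta=g'(0)$.

Every CRM is a supremum of spectral ones (Kusuoka, 2001; Jouini et al., 2006). Consequently,
$$\mathrm R\big[\mathbb E[Z\mid Y]\big]\le\mathrm R[Z].\tag{1}$$
We also use the dual representation
$$\mathrm R_P[f]=\max_{Q\in\mathcal Q(P)}Q(f),\tag{2}$$
where $\mathcal Q(P)$ is the set of probability measures $Q$ with $Q(f')\le\mathrm R_P[f']$ for all $f'$.

We call $\mathrm R$ *mixture-concave* if $P\mapsto\mathrm R_P[f]$ is concave for every $f$. This holds for spectral measures, including CVaR. By joint convexity of $\varphi$-divergences, it also holds for all $\varphi$-entropic risk measures (Ahmadi-Javid, 2012).

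The *fundamental function* $\Phi(u)$ is the risk of a Bernoulli variable with mean $u$. It is a supremum of distortions, so $\Phi$ is nondecreasing and $\Phi(u)/u$ is nonincreasing. For $B\ge1$, let
$$\tau(B)=\sup_{u\in[0,1]}\{\Phi(u)-Bu\}.$$
For $\mathrm C_\alpha$, we have $\Phi(u)=\min\{u/\alpha,1\}$ and $\tau(1/\alpha)=0$.

**The minimax theorem.** Let $(F_i)$ be any family of continuous convex functions on a compact convex subset of a Euclidean space. Then
$$\min_A\sup_iF_i(A)=\sup_\pi\min_A\mathbb E_{i\sim\pi}F_i(A),\tag{3}$$
where $\pi$ ranges over finitely supported distributions (Fan, 1953).

## 3 A PAC-Bayesian Oracle Inequality for the Conditional Value at Risk

Following Mhammedi et al. (2020), a learner outputs a distribution $\widehat\rho$ on $\mathcal H$ and is judged by the risk of the averaged loss $\ell(\widehat\rho,x)=\mathbb E_{h\sim\widehat\rho}\,\ell(h,x)$. Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be the convex set of all functions $\ell(\rho,\cdot)$. We assume that $\mathcal F$ is closed. Otherwise, our bounds hold with an arbitrarily small additive term.

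The minimax excess risk is
$$\varepsilon_{\mathrm R}(n)=\min_{A\colon\mathcal X^n\to\mathcal F}\ \sup_P\Big\{\mathbb E_{X_{1:n}\sim P^n}\,\mathrm R_P[A(X_{1:n})]-\min_{f\in\mathcal F}\mathrm R_P[f]\Big\}.$$
We write $\varepsilon_\alpha(n)$ when $\mathrm R=\mathrm C_\alpha$, and $\varepsilon(n)$ when $\mathrm R$ is the expectation.

**Theorem 1.** *Let $\alpha\in(0,1)$, $K\ge0$ and $n\in\mathbb N$. Put*
$$\Lambda=\big\lceil\log_2\big((K+2)n^4\big)\big\rceil,\qquad m=\Big\lfloor\frac{\alpha n}{16\Lambda}\Big\rfloor,$$
*and suppose that $m\ge1$. For every loss $\ell\colon\mathcal H\times\mathcal X\to[0,1]$ and every prior $\rho_0$ on $\mathcal H$, there is a learner $\widehat\rho=\widehat\rho(X_{1:n})$ such that, for every distribution of $X$,*
$$\mathbb E\,\mathrm C_\alpha[\ell(\widehat\rho,X)]\ \le\inf_{\rho\,:\,\mathrm{KL}(\rho\|\rho_0)\le K}\mathrm C_\alpha[\ell(\rho,X)]+\Lambda^2\varepsilon(m)+\frac{\Lambda}{\sqrt m}.\tag{4}$$
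*If $K\ge\ln|\mathcal X|$, the same holds with the infimum taken over all $\rho$.*

**Corollary 2.** *Take $K=\min\{\ln|\mathcal H|,\ln|\mathcal X|\}$ in Theorem 1. If some $x_0\in\mathcal X$ has $\ell(h,x_0)=0$ for all $h$, then*
$$\tfrac12\,\varepsilon(\lceil2\alpha n\rceil)\ \le\ \varepsilon_\alpha(n)\ \le\ \Lambda^2\varepsilon(m)+\frac{\Lambda}{\sqrt m}.$$

**Discussion of the bound.** For finite $\mathcal H$, we have $\varepsilon(m)=O(\sqrt{\ln|\mathcal H|/m})$. So (4) recovers the PAC-Bayesian rate $\sqrt{\ln|\mathcal H|/(\alpha n)}$ up to logarithmic factors. It also inherits any better risk-neutral rate, down to $1/\sqrt{\alpha n}$, whatever the reason for that rate. It can be informative even when $K$ is superpolynomial in $n$.

The theorem extends to any measurable $\mathcal X$ on which the loss class is totally bounded in the supremum norm. Partition $\mathcal X$ into finitely many cells on which every $\ell(h,\cdot)$ varies by at most $\eta$, and replace each example by a representative of its cell. Restricting the domain does not increase $\varepsilon(m)$, and the replacement costs $2\eta$, which is arbitrarily small.

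For example, let $\mathcal H$ be the unit ball of a $d$-dimensional normed space, and let the loss be convex and 1-Lipschitz in $h$. A uniform prior on a $1/n$-net gives $K=d\ln(3n)$, so the overhead is polylogarithmic in $d$. By convexity, $\widehat\rho$ may be replaced by its mean.

Two conventions are essential. The risk measure is applied to the averaged loss, and the risk-neutral learner competes with the class from which its outputs are drawn. Appendix A.9 shows that the theorem fails if either is dropped.

**A reduction to the expected risk.** By (3), we may assume that the data distribution $P$ is random with a known law. Suppose that the learner is given *advice*, namely a description of a nearly optimal $\rho$. We measure advice in two ways: by its information about $P$, and by its information about one new example.

We show that any advice can be replaced by almost equally useful advice for which the first quantity is at most $8m/\alpha$ times the original value of the second. About $16m/\alpha$ further examples then halve the second quantity. After $\Lambda$ rounds, the advice says almost nothing about a new example and can be discarded.

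## 4 Proof Sketch for Theorem 1

In this section, $\mathrm R$ is any mixture-concave CRM and $B\ge1$ satisfies $\tau(B)\le1/2$. For Theorem 1, take $\mathrm R=\mathrm C_\alpha$ and $B=1/\alpha$. We fix positive integers $m,r$ and set
$$M=8Bm,\qquad\Delta=r\,\varepsilon(m)+\frac r{2m}+\frac1{\sqrt{8m}}.$$

### 4.1 An Auxiliary Value Function

For a nonnegative measure $Q$, let $V(Q)=\min_{f\in\mathcal F}Q(f)$. This function is concave and positively homogeneous, and
$$V(Q)\le V(Q')+\sum_x[Q(x)-Q'(x)]_+.\tag{5}$$
Let $\mathcal Q_B(P)$ be the set of nonnegative measures $Q$ such that $Q\le BP$, $Q(\mathcal X)\ge1/2$, and $Q(f)\le\mathrm R_P[f]$ for all $f\ge0$. This set is compact, it contains $P$ by (1), and its members have mass at most one. Define
$$U(P)=\max_{Q\in\mathcal Q_B(P)}V(Q).$$

**Lemma 3.** *For all distributions $P,P'$:*

*(I) $U$ is concave.*

*(II) $U(P)\le\min_{f\in\mathcal F}\mathrm R_P[f]\le U(P)+\tau(B)$.*

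*(III) If $q\colon\mathcal X\to[0,B]$ and $q\cdot P\in\mathcal Q_B(P)$, then $V(q\cdot P')\le U(P')+\mathcal W(q_\#P,q_\#P')$.*

*(IV) $|U(P)-U(P')|\le2B\,\mathrm{TV}(P,P')$.*

Part (III) is a version of the device of Mhammedi et al. (2020). A density that is feasible for one distribution is nearly feasible for another, and the error depends only on a one-dimensional statistic.

### 4.2 Opaque Random Measures

For a random measure $\nu$, let $J(\nu)=\mathbb E\,\mathrm{KL}(\nu\|\mathbb E\nu)$. This is the mutual information between $\nu$ and one draw from it.

**Definition 4.** A random measure $\nu$ is *opaque* if every $\Theta$ jointly distributed with $\nu$ satisfies
$$J\big(\mathbb E[\nu\mid\Theta]\big)\le I(\Theta;\nu)/M.$$

This is a strong data processing inequality (Ahlswede and Gács, 1976; Anantharam et al., 2013). It says that one nat about a single draw costs at least $M$ nats about $\nu$. Every random measure becomes opaque once a limited amount of information is revealed.

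**Lemma 5.** *For every random measure $\nu$, there is a $\Theta$ with $I(\Theta;\nu)\le MJ(\nu)$ such that $\nu$ is opaque conditionally on each value of $\Theta$.*

The variable $\Theta$ solves an information bottleneck problem (Witsenhausen and Wyner, 1975; Tishby et al., 1999). The argument resembles the density-restoring partitions of Göös et al. (2017). The next lemma is the classical fact that strong data processing controls maximal correlation.

**Lemma 6.** *If $\nu$ is opaque with mean $\bar\nu$, then $\operatorname{Var}(\nu(f))\le\bar\nu(f^2)/M$ for every $f$.*

The following lemma is the key step, and the only place where risk-neutral learnability is used. It says that knowing an opaque measure is worth little more than knowing its mean.

**Lemma 7.** *If $\nu$ is opaque, then $U(\mathbb E\nu)\le\mathbb E\,U(\nu)+\Delta+B\sqrt{2^{-r}J(\nu)}$.*

To prove it, we freeze the worst reweighting for $\mathbb E\nu$. We draw $m$ reweighted examples from $\nu$, replace $\nu$ by its posterior mean, and repeat. Learnability implies that each replacement costs about $\varepsilon(m)$. Opacity implies that each replacement halves $J$. These examples exist only in the analysis and use none of the learner's data.

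Now apply Lemma 7 conditionally on the $\Theta$ of Lemma 5. By the chain rule, the conditional values of $J(\nu)$ average to at most $J(\nu)$. So every random measure $\nu$ admits a $\Theta$ with
$$I(\Theta;\nu)\le MJ(\nu),\qquad\mathbb E\,U\big(\mathbb E[\nu\mid\Theta]\big)\le\mathbb E\,U(\nu)+\Delta+B\sqrt{2^{-r}J(\nu)}.\tag{6}$$

### 4.3 Exploiting the Chain Rule

Alternating (6) with the observation of real examples removes the advice.

**Theorem 8.** *Let $X_0,\dots,X_n$ be exchangeable conditionally on $\Theta$, and let $n\ge16Bmr$. Then*
$$\mathbb E\,U\big(\mathrm{Law}(X_0\mid X_{1:n})\big)\le\mathbb E\,U\big(\mathrm{Law}(X_0\mid\Theta)\big)+r\Delta+5B\sqrt{2^{-r}I(\Theta;X_0)}.$$

The information in the advice is multiplied by $2^{-r}$, so a wasteful initial description suffices.

**Lemma 9.** *Let $P$ be a random measure. For each of its values, let $\rho_P$ satisfy $\mathrm{KL}(\rho_P\|\rho_0)\le K$. There is a $\Theta$ with $I(\Theta;P)\le(K+2)n^2$ such that, for every finitely valued random variable $G$,*
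$$\mathbb E\,U\big(\mathbb E[P\mid\Theta,G]\big)\le\mathbb E\,\mathrm R_P[\ell(\rho_P,\cdot)]+4B/n.$$
*This holds even if $\mathrm R$ is not mixture-concave.*

Theorem 1 follows by combining Theorem 8, for $r=\Lambda$, with Lemma 9 and (3). The variable $G$ is needed only in Appendix B.

## 5 The Price of Other Coherent Risk Measures

The argument of Section 4 applies to other risk measures once their densities are truncated at a level $B$.

**Theorem 10.** *Let $\mathrm R$ be a CRM, and let $B\ge1$ satisfy $\tau(B)\le1/2$. Let $\ell,\rho_0,K,\Lambda$ be as in Theorem 1, and suppose that $m=\lfloor n/(16B\Lambda)\rfloor\ge1$.*

*(I) If $\mathrm R$ is mixture-concave, some learner using $n$ examples satisfies, for every distribution of $X$,*
$$\mathbb E\,\mathrm R[\ell(\widehat\rho,X)]\le\inf_{\rho\,:\,\mathrm{KL}(\rho\|\rho_0)\le K}\mathrm R[\ell(\rho,X)]+\Lambda^2\varepsilon(m)+\frac\Lambda{\sqrt m}+\tau(B).\tag{7}$$

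*(II) For arbitrary $\mathrm R$, some learner using $3n$ examples satisfies (7) with an extra term $cBn^{-1/3}$, where $c$ is a universal constant.*

*In both cases, the constraint on $\rho$ can be dropped if $K\ge\ln|\mathcal X|$.*

To read off the price, choose $u\in(0,1)$ with $\gamma=\Phi(u)\le1/2$, and set $B=\gamma/u$. The monotonicity of $\Phi(v)$ and of $\Phi(v)/v$ gives $\tau(B)\le\gamma$. Suppose that $\varepsilon(m)\le3\sqrt{d/m}$ for all $m$, where $d\ge1$ in case (I) and $d\ge B^2/\gamma$ in case (II). Then $\widetilde O(Bd/\gamma^2)$ examples suffice for excess risk $O(\gamma)$. The factor $B$ cannot be improved for any risk measure.

**Theorem 11.** *Let $\mathrm R$ be a CRM, $u\in(0,1)$ and $D\in\mathbb N$. Put $\gamma=\Phi(u)$, $B=\gamma/u$ and $d=\gamma D$. There is a loss on $2D+1$ points such that*
$$\varepsilon(m)\le3\sqrt{d/m}\ \text{ for all }m,\qquad\varepsilon_{\mathrm R}(n)\ge\gamma/8\ \text{ for all }n\le\frac{Bd}{2\gamma^2}.$$

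Thus, among problems with risk-neutral rate $\sqrt{d/n}$, the worst rates are as follows, up to powers of $\Lambda$. The divergence balls have fixed radius, and $k_*=k/(k-1)$.

| Risk measure | $\Phi(u)$ for small $u$ | Price $B$ | Worst rate |
|---|---|---|---|
| CVaR at level $\alpha$ | $u/\alpha$ | $1/\alpha$ | $\sqrt{d/(\alpha n)}$ |
| $\chi^2$ ball | $\asymp\sqrt u$ | $\asymp1/\gamma$ | $(d/n)^{1/3}$ |
| Cressie–Read ball of order $k>1$ | $\asymp u^{1/k_*}$ | $\asymp\gamma^{1-k_*}$ | $(d/n)^{1/(k_*+1)}$ |

## 6 Conclusion and Future Work

We have shown that the risk-neutral learning curve of a problem controls its learning curve under every law-invariant coherent risk measure. The worst-case price is determined by the fundamental function.

Three questions remain. First, our learners come from the minimax theorem, and we do not have an efficient implementation from a risk-neutral oracle. Second, we do not know which powers of $\Lambda$ are necessary. The factor $\Lambda^2$ multiplies the error, so (4) is uninformative for learning curves that decay only logarithmically. Third, we do not know whether the dependence on $\ln K$ can be removed altogether.

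## A Proofs

### A.1 Proof of Lemma 3

(I) By mixture-concavity, the set of pairs $(P,Q)$ with $Q\in\mathcal Q_B(P)$ is convex. Since $V$ is concave, so is $U$.

(II) For $Q\in\mathcal Q_B(P)$ and $f\in\mathcal F$, we have $V(Q)\le Q(f)\le\mathrm R_P[f]$. This gives the first inequality.

By (2) and (3), $\min_{f\in\mathcal F}\mathrm R_P[f]=V(Q)$ for some $Q\in\mathcal Q(P)$. Let $Q'=\min\{Q,BP\}$ and $E=\{x:Q(x)>BP(x)\}$. The mass removed is
$$Q(E)-BP(E)\le\Phi(P(E))-BP(E)\le\tau(B)\le1/2.$$
Hence $Q'\in\mathcal Q_B(P)$, and (5) gives the second inequality.

(III) Couple $X\sim P'$ with $Y\sim q_\#P$ so that $\mathbb E|q(X)-Y|=\mathcal W(q_\#P,q_\#P')$. Put $q'(x)=\mathbb E[Y\mid X=x]$ and $Q'=q'\cdot P'$. Then $Q'\le BP'$ and $Q'(\mathcal X)=P(q)\ge1/2$.

For $f\ge0$, let $\psi(y)=\mathbb E[f(X)\mid Y=y]$. By law invariance and (1),
$$Q'(f)=\mathbb E[Y\psi(Y)]=(q\cdot P)(\psi\circ q)\le\mathrm R_P[\psi\circ q]=\mathrm R[\psi(Y)]\le\mathrm R_{P'}[f].$$
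So $Q'\in\mathcal Q_B(P')$. By (5) and Jensen's inequality,
$$V(q\cdot P')\le V(Q')+P'(|q-q'|)\le U(P')+\mathbb E|q(X)-Y|.$$

(IV) Let $q\cdot P$ attain $U(P)$, with $0\le q\le B$. By (5), $U(P)\le V(q\cdot P')+B\,\mathrm{TV}(P,P')$. Now apply (III) with $\mathcal W(q_\#P,q_\#P')\le B\,\mathrm{TV}(P,P')$, and exchange the roles of $P$ and $P'$. ∎

### A.2 Proof of Lemma 5

Let $\nu$ take the distinct values $\nu_1,\dots,\nu_k$ with positive probabilities $\pi_1,\dots,\pi_k$. On the simplex of $\mathbb R^k$, define the continuous function
$$F(p)=\mathrm{KL}\Big(\sum_jp_j\nu_j\,\Big\|\,\mathbb E\nu\Big)-\frac{\mathrm{KL}(p\|\pi)}M.$$
Choosing $\Theta$ amounts to writing $\pi$ as a finite mixture of posteriors $p_\Theta$, and
$$\mathbb E\,F(p_\Theta)=J(\mathbb E[\nu\mid\Theta])-I(\Theta;\nu)/M.\tag{8}$$
The convex hull of the graph of $F$ is compact, so some $\Theta$ maximizes (8). A constant $\Theta$ gives the value zero. Hence the maximizer satisfies $I(\Theta;\nu)\le MJ(\mathbb E[\nu\mid\Theta])\le MJ(\nu)$.

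Suppose that $\nu$ is not opaque given $\Theta=\theta$, and let $\Theta'$ witness this. Take $\Theta'$ to be constant on $\{\Theta\ne\theta\}$. Both terms of (8) are mutual informations and obey the chain rule. Replacing $\Theta$ by $(\Theta,\Theta')$ therefore increases (8) by $\Pr[\Theta=\theta]$ times a positive number. This contradicts maximality. ∎

### A.3 Proof of Lemma 6

Put $Z=\nu(f)-\bar\nu(f)$, $v=\mathbb EZ^2$ and $\delta=\mathbb E[Z\nu]$. The signed measure $\delta$ has total mass zero and satisfies $\delta(f)=v$.

For small $t>0$, let $\Theta\in\{-1,1\}$ satisfy $\Pr[\Theta=1\mid\nu]=(1+tZ)/2$. Then $\Theta$ is uniform and $\mathbb E[\nu\mid\Theta]=\bar\nu+t\Theta\delta$. Taylor expansion gives
$$I(\Theta;\nu)=\frac{t^2v}2+o(t^2),\qquad J(\mathbb E[\nu\mid\Theta])=\frac{t^2}2\sum_{x:\bar\nu(x)>0}\frac{\delta(x)^2}{\bar\nu(x)}+o(t^2).$$
By opacity, the last sum is at most $v/M$. Cauchy–Schwarz now gives $v^2=\delta(f)^2\le\bar\nu(f^2)\,v/M$. ∎

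### A.4 Proof of Lemma 7

Let $\bar\nu=\mathbb E\nu$. Choose $q\colon\mathcal X\to[0,B]$ such that $q\cdot\bar\nu\in\mathcal Q_B(\bar\nu)$ attains $U(\bar\nu)$. Put $\bar w=\bar\nu(q)\in[1/2,1]$ and $\bar\mu=q\cdot\bar\nu/\bar w$.

Set $\Theta_0=\nu$. Given $\Theta_i$, define
$$\nu_i=\mathbb E[\nu\mid\Theta_i],\qquad w_i=\nu_i(q),\qquad\mu_i=\begin{cases}q\cdot\nu_i/w_i,&w_i\ge1/4,\\ \bar\mu,&w_i<1/4.\end{cases}$$
Let $\Theta_{i+1}$ consist of $m$ independent draws from $\mu_i$, made with fresh randomness. By the tower property, $\nu_{i+1}=\mathbb E[\nu_i\mid\Theta_{i+1}]$.

**Each step halves $J$.** Let $k(a,b)=a\ln(a/b)-a+b\ge0$. When $w_i\ge1/4$,
$$w_i\,\mathrm{KL}(\mu_i\|\bar\mu)+k(w_i,\bar w)=\sum_xq(x)\,k(\nu_i(x),\bar\nu(x))\le B\,\mathrm{KL}(\nu_i\|\bar\nu).$$
So $\mathrm{KL}(\mu_i\|\bar\mu)\le4B\,\mathrm{KL}(\nu_i\|\bar\nu)$, and this also holds when $w_i<1/4$. By data processing,
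$$I(\Theta_{i+1};\nu)\le I(\Theta_{i+1};\nu_i)\le\mathbb E\,\mathrm{KL}(\mu_i^{\otimes m}\|\bar\mu^{\otimes m})\le4Bm\,J(\nu_i).$$
Opacity and $M=8Bm$ give $J(\nu_{i+1})\le J(\nu_i)/2$. Hence $J(\nu_r)\le2^{-r}J(\nu)$.

**Each step costs little.** Let $A\colon\mathcal X^m\to\mathcal F$ attain $\varepsilon(m)$. Since $A(\Theta_{i+1})$ lies in $\mathcal F$ and is determined by $\Theta_{i+1}$,
$$\mathbb E\,V(q\cdot\nu_{i+1})\le\mathbb E\,(q\cdot\nu_{i+1})\big(A(\Theta_{i+1})\big)=\mathbb E\,(q\cdot\nu_i)\big(A(\Theta_{i+1})\big).$$
Condition the last expectation on $\nu_i$. If $w_i\ge1/4$, the guarantee of $A$ for the distribution $\mu_i$ bounds it by $V(q\cdot\nu_i)+w_i\varepsilon(m)$. Otherwise it is at most $1/4$.

We have $\mathbb Ew_i=\bar w\in[1/2,1]$. By Chebyshev's inequality and Lemma 6,
$$\Pr[w_i<1/4]\le16\operatorname{Var}(w_i)\le16\operatorname{Var}(\nu(q))\le16B/M=2/m.$$
Therefore
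$$\mathbb E\,V(q\cdot\nu_{i+1})\le\mathbb E\,V(q\cdot\nu_i)+\varepsilon(m)+\frac1{2m}.\tag{9}$$

**The two endpoints.** By (5) and Pinsker's inequality,
$$U(\bar\nu)=V(q\cdot\bar\nu)\le\mathbb E\,V(q\cdot\nu_r)+B\sqrt{J(\nu_r)/2}.\tag{10}$$
By Lemma 6 and Cauchy–Schwarz,
$$\mathbb E\,\mathcal W(q_\#\bar\nu,q_\#\nu)=\int_0^B\mathbb E|\nu(q>t)-\bar\nu(q>t)|\,dt\le\int_0^B\sqrt{\frac{\bar\nu(q>t)}M}\,dt\le\sqrt{\frac{B\bar w}M}\le\frac1{\sqrt{8m}}.$$
Since $\nu_0=\nu$, Lemma 3(III) gives $\mathbb E\,V(q\cdot\nu_0)\le\mathbb E\,U(\nu)+1/\sqrt{8m}$. Combine this with (10) and with (9) for $i=0,\dots,r-1$. ∎

### A.5 Proof of Theorem 8

We construct integers $0=t_0\le t_1\le\dots\le t_r$ with $t_j\le2Mj$, and variables $\Theta_0=\Theta,\Theta_1,\dots,\Theta_r$. Write $S_j=X_{1:t_j}$. The construction keeps $X_0,X_{t_j+1},\dots,X_n$ exchangeable given $(S_j,\Theta_j)$. Put
$$\nu_j=\mathrm{Law}(X_0\mid S_j,\Theta_j),\qquad L_j=I(\Theta_j;X_0\mid S_j).$$
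Note that $L_j$ is the average over $S_j$ of the conditional value of $J(\nu_j)$.

Fix $j<r$. Apply (6) to $\nu_j$ conditionally on each value of $S_j$, and generate the resulting variable $\Theta_{j+1}$ from $(S_j,\nu_j)$ with fresh randomness. The unobserved points remain exchangeable given $(S_j,\Theta_{j+1})$. Moreover,
$$\nu_j':=\mathrm{Law}(X_0\mid S_j,\Theta_{j+1})=\mathbb E[\nu_j\mid S_j,\Theta_{j+1}].$$
Averaging (6) over $S_j$ gives
$$I(\Theta_{j+1};\nu_j\mid S_j)\le ML_j,\qquad\mathbb E\,U(\nu_j')\le\mathbb E\,U(\nu_j)+\Delta+B\sqrt{2^{-r}L_j}.\tag{11}$$

The next step is a standard use of the chain rule in Bayesian learning (see, e.g., Xu and Raginsky, 2022). Let $k=\lceil2M\rceil$, so that $t_j+k-1\le2M(j+1)\le n$. By exchangeability, the chain rule, data processing and (11),
$$\sum_{s=0}^{k-1}I(\Theta_{j+1};X_0\mid X_{1:t_j+s})=I(\Theta_{j+1};X_{t_j+1},\dots,X_{t_j+k-1},X_0\mid S_j)\le ML_j.$$
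So some $s\le k-1$ gives a term of at most $L_j/2$. Set $t_{j+1}=t_j+s$. Then $L_{j+1}\le L_j/2$, and the exchangeability property is preserved. Since $\nu_j'$ is a conditional expectation of $\nu_{j+1}$, concavity gives $\mathbb E\,U(\nu_{j+1})\le\mathbb E\,U(\nu_j')$.

Summing (11) over $j$ yields
$$\mathbb E\,U(\nu_r)\le\mathbb E\,U(\nu_0)+r\Delta+(2+\sqrt2)B\sqrt{2^{-r}L_0}.$$
Finally, by concavity, Lemma 3(IV) and Pinsker's inequality,
$$\mathbb E\,U(\mathrm{Law}(X_0\mid X_{1:n}))\le\mathbb E\,U(\mathrm{Law}(X_0\mid S_r))\le\mathbb E\,U(\nu_r)+B\sqrt{2L_r}.$$
The claim follows from $L_r\le2^{-r}L_0$ and $2+2\sqrt2\le5$. ∎

### A.6 Proof of Lemma 9

Write $f_P=\ell(\rho_P,\cdot)$. Given $P$, draw $n^2$ independent hypotheses from $\rho_P$. Average their loss functions and round the values up to multiples of $1/n$. Call the result $\bar f$. It dominates an element of $\mathcal F$, and
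$$I(\bar f;P)\le n^2K,\qquad\mathbb E\,P(|\bar f-f_P|)\le\frac1n+\frac1{2n}.$$

Let $\zeta$ be the law on $\{0,1/n,\dots,1\}$ defined by $\zeta([j/n,1])=\lfloor nP(f_P\ge j/n)\rfloor/n$. It is stochastically smaller than $(f_P)_\#P$ and lies within $\mathcal W$-distance $2/n$ of it. It takes at most $\binom{2n}n\le4^n$ values. So $\Theta=(\bar f,\zeta)$ satisfies
$$I(\Theta;P)\le n^2K+n\ln4\le(K+2)n^2.$$

Fix the values of $\Theta$ and $G$. Let $\nu=\mathbb E[P\mid\Theta,G]$ and $Q\in\mathcal Q_B(\nu)$. Couple $X\sim\nu$ with $Z\sim\zeta$ so that $\mathbb E|\bar f(X)-Z|=\mathcal W(\bar f_\#\nu,\zeta)$, and put $\psi(x)=\mathbb E[Z\mid X=x]$. By (1),
$$V(Q)\le Q(\bar f)\le Q(\psi)+B\,\nu(|\bar f-\psi|)\le\mathrm R[Z]+B\,\mathcal W(\bar f_\#\nu,\zeta).$$
Maximize over $Q$ and take expectations. Stochastic domination gives $\mathrm R[Z]\le\mathrm R_P[f_P]$. Convexity of $\mathcal W$ gives
$$\mathbb E\,\mathcal W(\bar f_\#\nu,\zeta)\le\mathbb E\,\mathcal W(\bar f_\#P,\zeta)\le\frac3{2n}+\frac2n\le\frac4n.\qquad∎$$

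### A.7 Proofs of Theorem 1, Theorem 10(I) and Corollary 2

Theorem 1 is Theorem 10(I) with $\mathrm R=\mathrm C_\alpha$ and $B=1/\alpha$, so we prove the latter. We may assume $\Lambda<\sqrt m$, since otherwise (7) is trivial.

Take $r=\Lambda$. Then $n\ge16Bm\Lambda$ and $\Lambda\ge17$. It follows that
$$r\Delta+\frac{9B}n\le\Lambda^2\varepsilon(m)+\frac{\Lambda^2}{2m}+\frac\Lambda{\sqrt{8m}}+\frac9{16m\Lambda}\le\Lambda^2\varepsilon(m)+\frac\Lambda{\sqrt m}.\tag{12}$$

The learners $A\colon\mathcal X^n\to\mathcal F$ form a compact convex set. For each $P$, the expected risk is convex and continuous in $A$. By (3), it suffices to prove (7) on average over an arbitrary random measure $P$, with a learner that may depend on the law of $P$.

Choose $\rho_P$ arbitrarily close to attaining the infimum in (7), and take $\Theta$ from Lemma 9. Let $X_0,\dots,X_n$ be i.i.d. with law $P$, given $(P,\Theta)$. Then $\mathrm{Law}(X_0\mid\Theta)=\mathbb E[P\mid\Theta]$ and $2^{-\Lambda}I(\Theta;X_0)\le n^{-2}$.

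Let $\bar P=\mathbb E[P\mid X_{1:n}]=\mathrm{Law}(X_0\mid X_{1:n})$, and let the learner output a minimizer $\widehat f$ of $\mathrm R_{\bar P}$ over $\mathcal F$. By mixture-concavity, Lemma 3(II), Theorem 8 and Lemma 9,
$$\mathbb E\,\mathrm R_P[\widehat f]\le\mathbb E\,\mathrm R_{\bar P}[\widehat f]\le\mathbb E\,U(\bar P)+\tau(B)\le\mathbb E\,\mathrm R_P[\ell(\rho_P,\cdot)]+r\Delta+\frac{9B}n+\tau(B).$$
Together with (12), this proves (7).

If $K\ge\ln|\mathcal X|$, take $\Theta=P$ instead. Then $I(\Theta;X_0)\le K$, and the first inequality of Lemma 3(II) replaces Lemma 9.

The upper bound of Corollary 2 follows from this last case or from a uniform prior on $\mathcal H$. For the lower bound, let $Q$ be any distribution and put $P=\alpha Q+(1-\alpha)\delta_{x_0}$. Under $P$, every $f\in\mathcal F$ has CVaR exactly $Q(f)$.

Given $k=\lceil2\alpha n\rceil$ examples from $Q$, toss $n$ coins of bias $\alpha$, conditioned on obtaining at most $k$ heads. Fill the heads with the examples and the tails with $x_0$, and run a minimax CVaR learner. The conditioning event has probability at least $1/2$, and excess risk is nonnegative. So the expected excess loss under $Q$ is at most $2\varepsilon_\alpha(n)$. Averaging the output over the coins gives a deterministic learner with the same expected loss. ∎

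### A.8 Proof of Theorem 11

Let $\mathcal X=\{x_0\}\cup([D]\times\{\pm1\})$ and $\mathcal H=\{h_0\}\cup\{\pm1\}^D$. Define
$$\ell(h_0,\cdot)\equiv\gamma,\qquad\ell(\sigma,x_0)=0,\qquad\ell(\sigma,(i,y))=\tfrac12+\tfrac12\mathbf 1\{\sigma_i\ne y\}.$$

**Upper bound on $\varepsilon(m)$.** If $8D/m>\gamma$, output $h_0$. Its excess loss is at most $\gamma\le\sqrt{8\gamma D/m}$.

Otherwise, minimize the empirical loss. Let $\widehat P$ be the empirical distribution, $w=1-P(x_0)$, and $Z=\sum_{x\ne x_0}|\widehat P(x)-P(x)|$. The excess loss is at most $Z$, and Cauchy–Schwarz gives $\mathbb EZ^2\le2Dw/m$.

- If $w\le4\gamma$, then $\mathbb EZ\le\sqrt{8\gamma D/m}$.
- If $w>4\gamma$, then $h_0$ is optimal and every $\sigma$ has excess loss at least $w/2-\gamma>w/4$. So the excess loss is at most $4Z^2/w$, whose mean is at most $8D/m\le\sqrt{8\gamma D/m}$.

**Lower bound on $\varepsilon_{\mathrm R}(n)$.** Draw $\sigma$ uniformly. Let $P$ put mass $u/D$ on each $(i,\sigma_i)$ and the rest on $x_0$. The hypothesis $\sigma$ has risk $\gamma/2$.

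Any output has the form $f=\lambda\gamma+(1-\lambda)\ell(\rho,\cdot)$, with $\lambda\in[0,1]$ and $\rho$ a distribution on the cube. Let $e$ be the $\rho$-average fraction of coordinates that disagree with $\sigma$. Conditioning on $\mathbf 1\{X=x_0\}$ in (1) gives
$$\mathrm R_P[f]\ge\lambda\gamma+(1-\lambda)\gamma\,\frac{1+e}2\ge\gamma\,\frac{1+e}2.$$
If $n\le D/(2u)=Bd/(2\gamma^2)$, at least half of the coordinates are unseen in expectation. Hence $\mathbb Ee\ge1/4$, and the expected excess risk is at least $\gamma/8$. ∎

### A.9 The Two Conventions in Theorem 1

**The averaged loss.** Take any loss with values in $[1/2,1]$. Append a bit $b$ to each example, and add two hypotheses with losses $b$ and $1-b$. One of these two is always optimal in expectation, so $\varepsilon(m)\le1/\sqrt m$. If $b$ is an independent fair coin and $\alpha\le1/2$, both have CVaR equal to one. Minimizing $\mathbb E_{h\sim\rho}\mathrm C_\alpha[\ell(h,X)]$ is then as hard as for the original loss, which was arbitrary.

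The uniform mixture of the two added hypotheses has $\mathbb E_{h\sim\rho}\mathrm C_\alpha[\ell(h,X)]=1$, while its averaged loss is identically $1/2$. Theorem 1 of Mhammedi et al. (2020) bounds the first quantity by the empirical CVaR of the second plus vanishing terms, so it cannot hold as printed. The frozen density in its proof depends on $h$. We do not use that theorem.

**The comparison class.** Let $\mathcal X=[D]\times\{\pm1\}$ and $\ell(h,(i,y))=(1-yh_i)/2$. Allow outputs in $[-1,1]^D$, but compare only with $[-\gamma,\gamma]^D$. Let the learner set $h_i$ to the first label seen at $i$, or to zero if there is none.

Write $p_i$ for the mass of coordinate $i$ and $\theta_i$ for its mean label. The coordinate is seen with probability $s_i=1-(1-p_i)^m\ge mp_i/(1+mp_i)$. The excess expected loss is
$$\frac12\sum_ip_i\big(\gamma|\theta_i|-s_i\theta_i^2\big)\le\frac{\gamma^2}8\sum_{i:p_i>0}\frac{p_i}{s_i}\le\frac{\gamma^2}8\Big(1+\frac Dm\Big).$$

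Now let $P$ be uniform on $\{(i,\sigma_i):i\in[D]\}$ for a uniformly random $\sigma$, and take $n=D/2$. The unseen coordinates carry at least half the mass, and any learner has expected loss $1/2$ on them. So its expected CVaR at level $1/2$ is at least $1/2$, whereas $\gamma\sigma$ achieves $(1-\gamma)/2$. For $\gamma=D^{-1/4}$, the analogue of (4) would bound this gap of $\gamma/2$ by $\widetilde O(\gamma^2)$, which is false for large $D$.

## B Beyond Mixture-Concave Risk Measures

We prove Theorem 10(II). The plan is to learn under many spectral measures at once and then aggregate the results. As before, assume $\Lambda<\sqrt m$. Write $\mathrm{opt}(P)$ for the infimum in (7), and $\Gamma=\Lambda^2\varepsilon(m)+\Lambda/\sqrt m$. The letter $c$ denotes universal constants.

Let $\mathcal G$ be the set of distortions $g$ with $g(u)\le Bu$ for all $u$ and $\mathrm R_g\le\mathrm R$. This set is convex. For $[0,1]$-valued variables, $|\mathrm R_g-\mathrm R_{g'}|\le\|g-g'\|_\infty$. If $\mathrm R_g\le\mathrm R$, then $u\mapsto\min\{g(u),Bu\}$ belongs to $\mathcal G$ and lies within $\tau(B)$ of $g$. So, on such variables,
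$$\mathrm R^B:=\sup_{g\in\mathcal G}\mathrm R_g\ \ge\ \mathrm R-\tau(B).\tag{13}$$

Put $\eta=Bn^{-1/3}$. The members of $\mathcal G$ are $B$-Lipschitz and vanish at zero. Hence $\mathcal G$ contains an $\eta$-net $\mathcal N$ for the supremum norm with $\ln(2|\mathcal N|)\le cn^{1/3}$. Each $\mathrm R_g$ with $g\in\mathcal G$ is mixture-concave and has truncation error $\tau(B)=0$. Its value function $U_g$ from Section 4.1 therefore satisfies
$$U_g(P)=\min_{f\in\mathcal F}\mathrm R_{g,P}[f],\qquad U_g\le U.$$

**Step 1: learning for all of $\mathcal N$ at once.** We claim that there are permutation-invariant maps $A_g\colon\mathcal X^{2n}\to\mathcal F$ such that, for every $P$,
$$\mathbb E_{S\sim P^{2n}}\max_{g\in\mathcal N}\mathrm R_{g,P}[A_g(S)]\le\mathrm{opt}(P)+\Gamma+c\eta.\tag{14}$$

The left side is a maximum over permutation-invariant rules that select $g$ from $S$. By (3), it suffices to respond to a finitely supported distribution over pairs consisting of $P$ and such a rule. This defines a triple $(P,S,G)$, where $G\in\mathcal N$ is the selected distortion. The sample $S=(X_0,\dots,X_{2n-1})$ is i.i.d. given $P$ and exchangeable given $(P,G)$. Generate $\Theta$ from $P$ as in Lemma 9, using fresh randomness and nearly optimal $\rho_P$.

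Given $(P,X_{1:n})$, the other $n$ points of $S$ are independent. Their individual informations about $G$ therefore sum to at most $\ln|\mathcal N|$, and they are equal by symmetry. So $I(G;X_0\mid P,X_{1:n})\le\ln|\mathcal N|/n$. Since $\Theta$ is independent of $(S,G)$ given $P$, Pinsker's inequality yields
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X_0\mid P,G,\Theta,X_{1:n}),\,P\big)\le\delta:=\sqrt{\ln|\mathcal N|/(2n)}.$$
By convexity, for both $Y=(G,X_{1:n})$ and $Y=(G,\Theta)$,
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X_0\mid Y),\,\mathbb E[P\mid Y]\big)\le\delta.\tag{15}$$

Apply Theorem 8 to $U_g$, with $r=\Lambda$, conditionally on each event $G=g$. Note that $I(\Theta;X_0\mid G)\le I(\Theta;P)$. Using (15) twice with Lemma 3(IV), we get
$$\mathbb E\,U_G\big(\mathbb E[P\mid G,X_{1:n}]\big)\le\mathbb E\,U_G\big(\mathbb E[P\mid G,\Theta]\big)+r\Delta+\frac{5B}n+4B\delta.$$
By $U_G\le U$, Lemma 9 and (12), the right side is at most $\mathbb E\,\mathrm{opt}(P)+\Gamma+c\eta$. If $K\ge\ln|\mathcal X|$, take $\Theta=P$ and use $I(\Theta;X_0\mid G)\le K$ instead.

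Let $A_g'(S)$ minimize $\mathrm R_{g,\nu}$ over $\mathcal F$, where $\nu=\mathbb E[P\mid G=g,X_{1:n}]$. By mixture-concavity, $\mathbb E\,\mathrm R_{G,P}[A_G'(S)]$ obeys the same bound. Let $A_g$ be the average of $A_g'$ over all permutations of $S$. Exchangeability and convexity show that this does not increase the expected risk. This proves (14).

**Step 2: aggregation.** Let $\mathcal C\subseteq\mathcal F$ be the convex hull of $\{A_g(S):g\in\mathcal N\}$. The quantity $\mathrm R_{g,P}[f]$ is affine in $g$ and convex in $f$, so (3) gives
$$\min_{f\in\mathcal C}\mathrm R^B_P[f]=\sup_{g\in\mathcal G}\min_{f\in\mathcal C}\mathrm R_{g,P}[f]\le\max_{g\in\mathcal N}\mathrm R_{g,P}[A_g(S)]+\eta.\tag{16}$$

Let $\widehat P$ be the empirical distribution of the remaining $n$ examples, and output a minimizer $\widehat f$ of $\mathrm R^B_{\widehat P}$ over $\mathcal C$. Each $g\in\mathcal G$ has $\mathrm R_g=\int\mathrm C_\beta\,\kappa(d\beta)$ with $\int\kappa(d\beta)/\beta\le B$. By the definition of $\mathrm C_\beta$,
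$$\sup_{f\in\mathcal C}\big|\mathrm R^B_P[f]-\mathrm R^B_{\widehat P}[f]\big|\le B\sup_{f\in\mathcal C,\ t\in[0,1]}\big|(P-\widehat P)([f-t]_+)\big|.$$
By symmetrization, the contraction inequality and the maximal inequality for a finite class, the right side has expectation at most $cB\sqrt{\ln(2|\mathcal N|)/n}\le c\eta$. Combining this with (13), (14) and (16) gives
$$\mathbb E\,\mathrm R_P[\widehat f]\le\mathrm{opt}(P)+\Gamma+\tau(B)+c\eta.\qquad∎$$
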